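\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\C{\mathbb C}
\def\L{\mathcal L}
\def\cR{\mathcal R}
\def\cE{\mathcal E}
\def\cI{\mathcal I}
\def\II{\mathrm{II}}
\def\ep{\varepsilon}
\def\grad{\operatorname{grad}}
\def\tr{\operatorname{tr}}
\newcommand{\jp}[1]{\langle #1\rangle}

\begin{document}

\title{The Curvature of Some Rough Random Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study random immersions of a closed $m$-dimensional manifold whose coordinates are independent copies of a Gaussian process of Mat\'ern type and smoothness $1+H$, $0<H<1$. These maps are $C^1$ but not $C^2$. We show that each Lipschitz-Killing curvature measure of the smoothed immersion converges in probability, against smooth test functions and without renormalisation, exactly when $H$ exceeds an explicit threshold. All of them converge if and only if $H>(m-2)/(2m+2)$. Whenever the limit exists, it is a measurable function of the induced metric tensor. For $H>1-m/4$, the metric also determines Wick-renormalised extrinsic quantities, such as the squared mean curvature, in every codimension.
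\end{abstract}

\maketitle

\section{Introduction}

In \cite{KTA}, Krishnan, Taylor and Adler showed that a manifold embedded by many independent copies of a smooth Gaussian process has an asymptotically deterministic intrinsic geometry. In particular, its Lipschitz-Killing curvatures (LKCs) converge to those of the metric induced by the process. They assume $C^3$ sample paths, and the usual definition of curvature needs $C^2$. Yet the limiting metric is smooth for many processes whose paths are only $C^1$, such as the Mat\'ern process of smoothness $3/2$. In this paper we determine when the random manifolds built from such processes have curvature, and show that this curvature is intrinsic.

To describe the setting, let $M$ be a closed manifold of dimension $m$, and let $f$ be a Gaussian process on $M$ of Mat\'ern type, whose gradient has Hurst index $H\in(0,1)$. (The exact assumption is in Section \ref{sec:prelim}.) Given independent copies $f_1,f_2,\dots$ of $f$ and $k>m$, put
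\begin{equation}
F=(f_1,\dots,f_k),\qquad h^k=k^{-1/2}F\colon M\to\R^k .
\end{equation}
We work on the event that $h^k$ is an immersion, which is almost sure once $k\ge m+m/H$. The pullback $g^k$ of the Euclidean metric is then only H\"older continuous.

We smooth $h^k$, integrate a smooth function against the $j$-th curvature measure of the result, and remove the smoothing. For $m-j$ even and positive, Theorem \ref{thm:exist} says that a limit in probability exists for all such functions precisely when $H>H_j$, where
\begin{equation}\label{eq:Hj}
H_0=\frac{m-2}{2(m+1)},\qquad H_j=\frac{m-2j}{2(m-j+2)}\quad(j\ge1).
\end{equation}
No counterterms are needed. Thus a random surface has a Gauss curvature for every $H>0$, and a random three-manifold has a scalar curvature exactly when $H>1/8$. For smoothness $3/2$, all the curvatures exist in all dimensions.

Theorem \ref{thm:weyl} extends the Theorema Egregium, and Weyl's theorem that LKCs are intrinsic, to the whole range $H>H_j$: the limit is a measurable function of the tensor $g^k$. The proof relies on an effect of roughness. The fine fluctuations of $g^k$ record how the manifold sits in $\R^k$, to the extent that every rotation invariant Wick polynomial in the derivatives of $F$, of sufficiently low weight, can be recovered from $g^k$ (Theorem \ref{thm:all}). When $H>1-m/4$, and so always when $m\ge4$, this includes the squared mean curvature, however large $k$ may be.

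The Gaussian theory of LKCs in \cite{AT}, and later work such as \cite{AKTW,Fu,KV,PS}, concerns processes that are at least $C^2$. The curvatures of random fractals in \cite{Z} are different objects, being rescaled limits for parallel sets. For deterministic $C^{1,\alpha}$ immersions, smoothing has been used to study curvature in \cite{CDS}, by means of the commutator identity of \cite{CET}, which we also use. See \cite{BJ} for the related problem of Hessian determinants. The nearest probabilistic analogue of \eqref{eq:Hj} that we know is the threshold $1/4$ for the L\'evy area of fractional Brownian motion \cite{CQ}.

Three further ideas are borrowed. The cancellation that removes the counterterms is the one behind the mean Euler characteristic formula of \cite[Chapter 12]{AT}. The behaviour of integrated Wick powers is that found in \cite{BM,DM}. The proof of Theorem \ref{thm:all} is an operator product expansion in the sense of \cite{W}, and the theorem is similar in spirit to results on the algebra generated by the Wick square of a free quantum field \cite{LS}.

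Section \ref{sec:prelim} collects the background. In Section \ref{sec:main} we state the three theorems and prove the first, and Section \ref{sec:weyl} proves the other two. In Section \ref{sec:mean} we compute the means of the new curvatures for large $k$, and extend to them the almost sure limit theorem of \cite{KTA}.

\section{Some preliminaries}\label{sec:prelim}

Throughout, $M$ is smooth, closed and connected, $m\ge2$, $k>m$, $0<H<1$ and $\mu=m+2+2H$. A dot between $\R^k$-valued objects denotes the inner product of $\R^k$, and $\|\cdot\|_2$ is the norm of $L^2(\P)$.

\subsection{Rough Gaussian processes on manifolds}

Let $\Psi^s$ denote the pseudodifferential operators of order $s$ and type $(1,0)$, with their usual seminorms \cite{T}. Our standing assumption is that $f$ is centered Gaussian and of \emph{Mat\'ern type}: its covariance $\C$ is the kernel of a classical elliptic operator of order $-\mu$, also written $\C$. In a chart, the principal symbol $c(x,\xi)$ is positive, and even in $\xi$. The basic example is $\C=(1-\Delta)^{-\mu/2}$ for any smooth metric on $M$. The class is closed under normalising $f$ to have unit variance.

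We use the following standard facts, which hold uniformly on bounded sets of operators.
\begin{itemize}
\item[(K)] The kernel of an operator in $\Psi^{b-m}$ is smooth off the diagonal. If $b>0$, it is $O(|x-y|^{-b})$. If $b<0$, it is continuous and its restriction to the diagonal is smooth.
\end{itemize}
In particular, the induced metric $g=\E\{df\otimes df\}$ is smooth. It is non-degenerate, because by ellipticity the null space of $\C$ contains only smooth functions. The paths of $f$ are a.s.\ $C^{1,\alpha}$ for each $\alpha<H$, and are not $C^2$.

Let $\Omega_0$ be the event that $F$ is an immersion. The least singular value of $dF(x)$ is below $\delta$ with probability $O(\delta^{k-m+1})$. A covering argument therefore gives $\P(\Omega_0)=1$ when $H(k-m+1)>m$.

For a metric $\gamma$ put $\Phi(\gamma)=\tr\gamma+\tr\gamma^{-1}$, with traces taken with respect to $g$. Fix $\chi\in C_c^\infty(\R)$ equal to $1$ on $[0,1]$, and for $R\ge1$ set
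\[
\chi_R=\chi(\Phi/R),\qquad \Omega_R=\Big\{\sup_M\Phi(dF\cdot dF)<R\Big\}.
\]
The events $\Omega_R$ increase to $\Omega_0$.

\begin{definition}
A \emph{smoothing} is a family of real operators $S_\ep$, $0<\ep\le1$, such that $\ep^sS_\ep$ is bounded in $\Psi^{-s}$ for each $s\ge0$, and $\ep^{-2}(S_\ep-1)$ is bounded in $\Psi^2$.
\end{definition}

Examples are the heat operators $e^{\ep^2\Delta}$ and smooth spectral cutoffs. Convolution with an even mollifier in a chart, patched to a heat operator elsewhere, is another. For any smoothing, $S_\ep F\to F$ in $C^1$ almost surely.

\subsection{Lipschitz-Killing curvatures and their variation}

Symmetric $m\times m$ matrices, regarded as double forms \cite[Chapter 7]{AT}, generate a commutative graded algebra in which
\begin{equation}\label{eq:null}
(\xi\xi^{\mathsf T})^2=0,\qquad \xi\in\R^m .
\end{equation}
Let $[\,\cdot\,]$ be the linear functional in degree $m$ with $[A^m]=\det A$. For a smooth immersion $G$, write $\gamma=\partial G\cdot\partial G$, let $N$ be the projection onto the normal space, and put $\II=N\partial^2G$. We normalise the curvature tensor $\cR$ so that the Gauss equation reads $\cR=\II\cdot\II$. For any smooth metric, in coordinates,
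\begin{equation}\label{eq:curv}
\cR=L\gamma-\gamma^{ab}\Gamma_a\Gamma_b .
\end{equation}
Here the $\Gamma_a$ are the matrices of Christoffel symbols of the first kind, and $L$ is the second order, constant coefficient operator with $L(\partial G\cdot\partial G)=\partial^2G\cdot\partial^2G$.

Fix $j\ge0$ such that $p=m-j$ is even and positive. (The other LKCs vanish, or equal the volume.) For $\phi\in C^\infty(M)$, the $j$-th curvature measure is given by
\begin{equation}\label{eq:LK}
\L_j(\gamma;\phi)=K_j\int_M\phi\,\frac{[\cR^{p/2}\gamma^j]}{\sqrt{\det\gamma}}\,dx,
\qquad K_j=(2\pi)^{-p/2}\binom mp(p-1)!!.
\end{equation}
Taking $\phi=1$ gives the usual LKC. We write $\L_j(G;\phi)$ when $\gamma$ is induced by $G$.

The derivative of \eqref{eq:LK} in the direction of a symmetric tensor $u$ is
\begin{equation}\label{eq:var}
K_j\int_M\Big(\frac j2\,\phi\,[\cR^{p/2}\gamma^{j-1}u]-\frac p2\,[\cR^{p/2-1}\gamma^j\,u\,\nabla^2\phi]\Big)\frac{dx}{\sqrt{\det\gamma}} .
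\end{equation}
This is the computation of \cite{La}, with a test function inserted. To recall it, let $u\star$ be the derivation that applies $\gamma^{-1}u$ to each index. The variation of $\cR$ is $\frac14u\star\cR$ plus a multiple of the symmetrised double exterior covariant derivative of $u$. Since $u\star\gamma=2u$ and $[u\star\omega]=2\tr_\gamma(u)[\omega]$, the terms without derivatives of $u$ add up to the first term of \eqref{eq:var}. In the remaining term, the second Bianchi identity lets us move both derivatives to $\phi$. Its constant is fixed by the flat identity
$\int\phi[(\partial^2v)^2I^{m-2}]=-\int[(\partial v\,\partial v^{\mathsf T})\,\partial^2\phi\,I^{m-2}]$.

Now vary an immersion $G$ by a field $V$. The normal part of $V$ gives $u=-2V\cdot\II$, and the tangential part only transports $\phi$. The derivative of $\L_j(G;\phi)$ is therefore $\int_M V\cdot\cE(G)\,dx$, where
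\begin{equation}\label{eq:EL}
\begin{split}
V\cdot\cE=\frac{K_j}{\sqrt{\det\gamma}}\Big(&-j\phi\,[\cR^{p/2}\gamma^{j-1}(V\cdot\II)]+p\,[\cR^{p/2-1}\gamma^j(V\cdot\II)\nabla^2\phi]\\
&-(V\cdot\grad\phi)\,[\cR^{p/2}\gamma^j]\Big).
\end{split}
\end{equation}
Here $\grad\phi=\gamma^{ab}\partial_a\phi\,\partial_bG$ and $\nabla^2\phi=\partial^2\phi-\grad\phi\cdot\partial^2G$. Put
\[
q=\min(p+1,m).
\]
In terms of the components $G^i$ of $G$, each component of $\cE$ is a sum of terms
\begin{equation}\label{eq:minor}
\big[\partial^2G^{i_1}\cdots\partial^2G^{i_n}\,\omega(x,\partial G)\big],\qquad n\le q,
\end{equation}
where $\omega$ is a smooth double form. Let $\cE_q(x,\partial G,\partial^2G)$ be the part of $\cE$ of degree $q$ in $\partial^2G$. For $e\in\R^k$ and a symmetric matrix $B$, \eqref{eq:EL} gives
\begin{equation}\label{eq:top}
e\cdot\cE_q(x,\partial G,eB)=-K_jb_e\frac{[B^q\gamma^{m-q}]}{\sqrt{\det\gamma}},\qquad
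b_e=\begin{cases}j\phi\,|Ne|^{p+2},&j\ge1,\\ (m+1)(e\cdot\grad\phi)|Ne|^m,&j=0.\end{cases}
\end{equation}

\subsection{Wick products}

For $Y$ in the Gaussian space spanned by $F$, let $\partial_Y$ be the Cameron-Martin derivative, so that $\partial_YY'=\E\{YY'\}$. For a smooth functional $\Theta$, put $\Theta\diamond Y=\Theta Y-\partial_Y\Theta$; see \cite{J}. The operator $\diamond Y$ is adjoint to $\partial_Y$, the operators $\diamond Y$ commute with one another, and
\[
\partial_Y(\Theta\diamond Y')=(\partial_Y\Theta)\diamond Y'+\E\{YY'\}\Theta .
\]
We call $Y_1,\dots,Y_n$ the \emph{legs} of $\Theta\diamond Y_1\diamond\dots\diamond Y_n$. Two rules follow.
\begin{itemize}
\item[(W1)] The ordinary product $\Theta Y_1\cdots Y_n$ is a sum over all ways of replacing some disjoint pairs of the $Y_i$ by their covariances, letting some other $Y_i$ act on $\Theta$ as $\partial_{Y_i}$, and attaching the rest as legs.
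\item[(W2)] The mean of the product of $\Theta\diamond Y_1\diamond\dots\diamond Y_n$ and $\Theta'\diamond Y_1'\diamond\dots\diamond Y'_n$ is the sum, over partial matchings of the $Y_i$ with the $Y_l'$, of
\[
\prod_{\rm matched}\E\{Y_iY_l'\}\ \E\Big\{\Big(\prod_{l\ \rm unmatched}\partial_{Y_l'}\Big)\Theta\ \Big(\prod_{i\ \rm unmatched}\partial_{Y_i}\Big)\Theta'\Big\}.
\]
\end{itemize}

\section{Curvature of rough Gaussian manifolds}\label{sec:main}

\subsection{The main results}

The assumptions of Section \ref{sec:prelim} remain in force. Given a smoothing, write $\L_j^\ep(\phi)=\L_j(S_\ep h^k;\phi)$, with value $0$ if $S_\ep h^k$ is not an immersion. With $H_j$ as in \eqref{eq:Hj}, put
\begin{equation}
\sigma=\frac m2+2-(q+1)(1-H)=(q+1)(H-H_j).
\end{equation}

\begin{theorem}\label{thm:exist}
Let $f$ be of Mat\'ern type, let $m-j$ be even and positive, and let $\phi\in C^\infty(M)$.
\begin{itemize}
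\item[(a)] If $H>H_j$, then $\L_j^\ep(\phi)$ converges in probability on $\Omega_0$ as $\ep\to0$. The limit, denoted by $\L_j(h^k;\phi)$, does not depend on the smoothing.
\item[(b)] Let $H\le H_j$ and $\phi\not\equiv0$, with $\phi$ non-constant if $j=0$. For any smoothing and any constants $t_\ep$, the variables $\ep^{-\sigma}(\L_j^\ep(\phi)-t_\ep)$ do not converge in probability on any subset of $\Omega_0$ of positive probability. In particular, neither do the variables $\L_j^\ep(\phi)-t_\ep$.
\end{itemize}
\end{theorem}

Constant $\phi$ must be excluded in (b) when $j=0$, because of the Gauss-Bonnet theorem. The term $m/2$ in $\sigma$ is the gain from randomness. Using only the H\"older continuity of the paths, the proof below would require $H>1-2/(q+1)$. For the scalar curvature of a three-manifold this is $1/2$, against $H_1=1/8$.

Call a random variable \emph{intrinsic} if it is measurable with respect to the completed $\sigma$-field generated by the tensor field $g^k$.

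\begin{theorem}\label{thm:weyl}
Under the conditions of Theorem \ref{thm:exist}(a), $1_{\Omega_0}\L_j(h^k;\phi)$ is intrinsic.
\end{theorem}

As in \cite{KTA}, `intrinsic' refers to the metric as a tensor on $M$. We make no claim about its isometry class, and the function of $g^k$ that we obtain may depend on the law of $f$.

For the third result, fix a coordinate ball $U$ whose closure lies in a larger chart. A \emph{local polynomial} $T$ is a polynomial in variables $F_\alpha\in\R^k$, indexed by multi-indices with $|\alpha|\ge2$. Its coefficients $a(x,P)$ are smooth, with compact support in $U\times\{P\in\R^{k\times m}:\operatorname{rank}P=m\}$. We also write $F_\alpha$, $|\alpha|=1$, for the columns of $P$. We call $T$ \emph{invariant} if it is unchanged when $O(k)$ acts on all the $F_\alpha$ at once. The \emph{weight} of a monomial $aF^{i_1}_{\alpha_1}\cdots F^{i_n}_{\alpha_n}$ is $\sum_l(|\alpha_l|-1-H)$, and its \emph{Wick integral} is
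\[
\lim_{\ep\to0}\int a(x,\partial F(x))\diamond\partial^{\alpha_1}S_\ep f_{i_1}(x)\diamond\dots\diamond\partial^{\alpha_n}S_\ep f_{i_n}(x)\,dx .
\]
Extending linearly defines $W[T]$.

\begin{theorem}\label{thm:all}
Let $f$ be of Mat\'ern type, and let $T$ be a local polynomial whose monomials have weight less than $m/2$. Then the limit $W[T]$ exists in $L^2$. If $T$ is invariant, then $W[T]$ is intrinsic.
\end{theorem}

The squared mean curvature corresponds to $T=\phi\,\chi_R\,|\gamma^{ab}NF_{ab}|^2\sqrt{\det\gamma}$, with $\phi$ supported in $U$. Its weight is $2(1-H)$, which is less than $m/2$ when $H>1-m/4$. The density in \eqref{eq:LK} has weight $p(1-H)$, which can exceed $m/2$ even when $H>H_j$. So the first two theorems are not special cases of the third.

Since $\L_j$ is homogeneous under dilations, we work with $F$ in place of $h^k$ in the proofs.

\subsection{Proof of Theorem \ref{thm:exist}(a)}

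Let $S,S'$ be smoothings, fix $\theta\in(0,1)$ and $R$, and let $\ep_0,\ep_1\in[\theta\ep,\ep/\theta]$. Put
\begin{equation}\label{eq:X}
V=(S'_{\ep_1}-S_{\ep_0})F,\qquad G_t=S_{\ep_0}F+tV,\qquad
X=\int_0^1\!\!\int_M\chi_R\,V\cdot\cE(G_t)\,dx\,dt,
\end{equation}
where $\chi_R$ is evaluated at the metric of $G_t$. On $\Omega_R$, almost surely for all small $\ep$,
\begin{equation}\label{eq:diff}
X=\L_j(S'_{\ep_1}F;\phi)-\L_j(S_{\ep_0}F;\phi).
\end{equation}

\begin{lemma}\label{lem:X}
$\|X\|_2\le C(\ep^\sigma+\ep^H)$.
\end{lemma}

\begin{proof}
Fix $t$, and localise the integrand to a chart by a partition of unity. Let $P=\partial G_t$, and let $Y,Y'$ stand for components of $\partial^2G_t$ or of $\ep^{-2}V$. Each has the form $Af_i$, with $A$ bounded in $\Psi^2$ and $\ep^2A$ bounded in $\Psi^0$. The symbol of $A\C A^*$ is $O(\jp\xi^{-\mu}\min(\jp\xi,\ep^{-1})^4)$, where $\jp\xi=(1+|\xi|^2)^{1/2}$. Hence $\|Y(x)\|_2\le C\ep^{H-1}$. Together with (K), and with $r=|x-y|$, this gives
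\[
|\E\{Y(x)Y'(y)\}|\le C(r+\ep)^{2H-2},\qquad |\E\{Y(x)P(y)\}|\le C(r+\ep)^{H-1}.
\]
So by (W2), if $a$ and its derivatives in $P$ are bounded,
\begin{equation}\label{eq:basic}
\Big\|\int a(x,P)\diamond Y_1\diamond\dots\diamond Y_n\,dx\Big\|_2^2\le C\int_0^1(r+\ep)^{-2n(1-H)}r^{m-1}\,dr .
\end{equation}

We now expand the integrand of $X$ by (W1), which involves covariances at a single point. Let $v$ be a component of $G_t$, and denote its derivatives by subscripts. By (K), the tensor $\E\{v_av_b\}$ is bounded in $C^\infty$. Hence so are its Christoffel symbols of the first kind, $\E\{v_{ab}v_c\}$, and so are the differences
\[
\E\{v_{ab}v_{cd}\}-\E\{v_{cb}v_{ad}\}=\partial_a\E\{v_bv_{cd}\}-\partial_c\E\{v_bv_{ad}\}.
\]
Thus $\E\{v_{ab}v_{cd}\}$ is the sum of a bounded tensor and a totally symmetric one. The latter is a combination of tensors $\xi^{\otimes4}$. By \eqref{eq:null}, it contributes nothing when two Hessians in \eqref{eq:minor} are paired. All remaining covariances that do not involve $V$ are bounded.

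By Cauchy-Schwarz, the covariance of $V$ with $P$ is $O(\ep^{1+H})$, and its covariance with $\partial^2G_t$ is $O(\ep^{2H})$. The expansion therefore consists of integrals as in \eqref{eq:basic}, multiplied by $\ep^b$ and with at most $n$ legs, where
\[
(b,n)=(2,\,q+1),\quad(1+H,\,q)\quad\text{or}\quad(2H,\,q-1).
\]
In all three cases $b+m/2-n(1-H)=\sigma$. If $2n(1-H)>m$, then \eqref{eq:basic} bounds the norm of the term by $C\ep^\sigma$. Otherwise it gives $C\ep^b(1+|\log\ep|)^{1/2}\le C\ep^H$.
\end{proof}

Suppose that $\sigma>0$. The bounds for consecutive dyadic scales are summable, so by \eqref{eq:diff} the sequence $\L_j(S_{2^{-n}}F;\phi)$ converges a.s.\ on $\Omega_R$. The lemma also compares any other scale, for any smoothing, with the nearest dyadic scale. Letting $R\to\infty$ proves (a).

\subsection{Proof of Theorem \ref{thm:exist}(b)}

Now $\sigma\le0$. Let $X_\ep$ be given by \eqref{eq:X} with $S'=S$, $\ep_0=\ep/\theta$ and $\ep_1=\theta\ep$, so that $\|X_\ep\|_2\le C_\theta\ep^\sigma$. We shall show that $\ep^{-\sigma}X_\ep$ stays correlated with a variable that tends weakly to zero.

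Choose $y_0$ with $\phi(y_0)\ne0$ if $j\ge1$, and with $d\phi(y_0)\ne0$ if $j=0$. In a chart around $y_0$, take a test function $\psi$ and a cutoff $\psi'$ equal to $1$ near its support. Let $\kappa\in C_c^\infty(\R^m\setminus\{0\})$ be even, non-negative, and positive on $1\le|\xi|\le m$. For a unit vector $e\in\R^k$, put
\[
Y_\ep=\ep^{-1-H}\kappa(-i\ep\partial)(\psi'\,e\cdot F),\qquad
Z_\ep=\ep^{-m/2}\int\psi(y)\,Y_\ep(y)^{\diamond(q+1)}\,dy .
\]
The operators $\ep^{-s}\kappa(-i\ep\partial)$ are bounded in $\Psi^s$ for every real $s$. The covariance of $Y_\ep$ is therefore $O((1+r/\ep)^{-n})$ for every $n$. So $Z_\ep$ is bounded in $L^2$, and by hypercontractivity in $L^4$.

The operator $\partial_{Y_\ep(y)}$ differentiates functionals of $F$ in the direction $eu_y$, where $u_y(x)=\E\{Y_\ep(y)\,e\cdot F(x)\}$. By the symbol calculus,
\begin{equation}\label{eq:uy}
|\partial^\alpha u_y(x)|\le C_{\alpha,n}\,\ep^{1+H-|\alpha|}(1+|x-y|/\ep)^{-n},
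\end{equation}
and $\ep^{-1-H}u_y(y+\ep z)$ converges, with its derivatives, to the function $w_y(z)$ with Fourier transform $\widehat w_y=\kappa\,c(y,\cdot)$. By the definition of a smoothing, $(S_{\theta\ep}-1)u_y$ and $S_{\ep/\theta}u_y$ satisfy \eqref{eq:uy} with an extra factor $\theta^2$.

Let $\Theta$ be a bounded smooth function, with bounded derivatives, of finitely many integrals of $F$ against smooth functions. Its derivatives along $eu_y$ are $O(\ep^n)$ for every $n$. It follows that $\E\{\Theta Z_\ep\}\to0$, and so $Z_\ep\to0$ weakly in $L^4$. Moreover,
\[
\E\{\Theta X_\ep Z_\ep\}=\ep^{-m/2}\int\psi(y)\,\E\big\{\partial_{Y_\ep(y)}^{\,q+1}(\Theta X_\ep)\big\}\,dy,
\]
and the terms in which a derivative falls on $\Theta$ are negligible.

In the other terms, \eqref{eq:uy} localises the $x$-integral in \eqref{eq:X}, giving a factor $\ep^m$. Whether differentiated or not, $V$ has size $\ep^{1+H}$ and each Hessian has size $\ep^{H-1}$, in every moment. These terms are therefore of order at most
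\[
\ep^{-m/2+m+1+H+q(H-1)}=\ep^\sigma .
\]
A derivative that falls on a function of $\partial G_t$ gains a further $\ep^H$. So only $V\cdot\cE_q$ matters, with one derivative on each of its $q+1$ Gaussian factors. Up to the errors of order $\theta^2$ noted above, the derivatives of $V$ and $G_t$ are $eu_y$ and $teu_y$. Dominated convergence now gives
\begin{equation}\label{eq:corr}
\limsup_{\ep\to0}\Big|\ep^{-\sigma}\E\{\Theta X_\ep Z_\ep\}-\int\psi(y)\,\E\{\Theta\ell(y)\}\,dy\Big|\le C\theta^2\,\E|\Theta|,
\end{equation}
where $C$ does not depend on $\theta$ or $\Theta$, and
\[
\ell(y)=q!\,\chi_R\int_{\R^m}w_y\ e\cdot\cE_q\big(y,\partial F(y),e\,\partial^2w_y\big)\,dz .
\]
By approximation in $L^4$, \eqref{eq:corr} holds for every bounded $\Theta$.

To see that $\ell$ does not vanish, use \eqref{eq:top} and the identity
\[
\int w\,[(\partial^2w)^q\gamma^{m-q}]\,dz=\frac{(-1)^q}{(2\pi)^{mq}}\int\widehat w\Big(\sum_i\xi_i\Big)\prod_i\widehat w(\xi_i)\,\big[(\xi_1\xi_1^{\mathsf T})\cdots(\xi_q\xi_q^{\mathsf T})\gamma^{m-q}\big]\,d\xi ,
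\]
with $w=w_y$. The last integrand is non-negative, and it is positive when the $\xi_i$ are orthonormal. Hence, on $\Omega_R$, we have $\ell(y_0)\neq0$ whenever $b_e(y_0)\ne0$. Since $k>m$, for every immersion this holds for an open dense set of $e$.

Suppose that the convergence in (b) took place on an event $A_0\subset\Omega_0$ of positive probability. We can choose $R$, $e$ and $A\subset A_0\cap\Omega_R$ with $\E\{1_A\ell(y_0)\}\ne0$. By continuity, we can then choose $\psi$ with $\int\psi\,\E\{1_A\ell\}\ne0$.

For each $\theta$, \eqref{eq:diff} provides constants $t'_\ep$ such that $1_A(\ep^{-\sigma}X_\ep-t_\ep')$ converges in probability. As $\ep^{-\sigma}X_\ep$ is bounded in $L^2$, the $t'_\ep$ are bounded and the convergence holds in $L^{4/3}$. Since $Z_\ep\to0$ weakly in $L^4$, we get $\ep^{-\sigma}\E\{1_AX_\ep Z_\ep\}\to0$. This contradicts \eqref{eq:corr} for small $\theta$, and completes the proof.

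\section{Recovering curvature from the metric}\label{sec:weyl}

In this section $\gamma=\partial F\cdot\partial F=kg^k$, and $\cI$ is the closed subspace of intrinsic variables in $L^2(\P)$. We regard $U$ as a subset of the torus $(\R/2\pi\mathbb Z)^m$, and extend $F$ to the torus after multiplying it by a cutoff equal to $1$ on $U$. The covariance is still a classical operator of order $-\mu$, and $c(x,\xi)>0$ for $x\in U$.

\subsection{Wick integrals with shifted legs}

We allow legs of the form $\partial^\alpha(1-\Delta)^{s/2}f_i(x+z)$, with $s\ge0$, and give such a leg the weight $(|\alpha|+s-1-H)_+$.

\begin{lemma}\label{lem:wick}
If the legs $Y_1,\dots,Y_n$ have total weight less than $m/2$, then
\[
\int a(x,\partial F(x))\diamond Y_1\diamond\dots\diamond Y_n\,dx
\]
exists as the $L^2$ limit of the same expression with smoothed legs. Its norm is at most a constant times the supremum of $a$ and its first $n$ derivatives in $P$, uniformly in the shifts.
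\end{lemma}

\begin{proof}
Choose $w_l>0$ slightly larger than the weights, with $\sum w_l<m/2$. Consider shifted legs given by operators $A_l\in\Psi^{1+H+w_l}$ with smooth kernels. By (K) and (W2), the second moment of the integral is bounded by a sum of integrals
\[
\iint\prod_i|x-y+z_i'|^{-b_i}\,dx\,dy,\qquad b_i>0,\quad \sum b_i=2\sum w_l<m .
\]
By H\"older's inequality, these are bounded uniformly in the $z_i'$. The integral is thus a continuous multilinear function of the $A_l$. The smoothed operators converge in the classes $\Psi^{1+H+w_l}$, and the lemma follows.
\end{proof}

This proves the existence claim in Theorem \ref{thm:all}. To expand in the shifts, we use the following form of Taylor's formula. For non-integer $s>0$ and $|z|\le1$,
\begin{equation}\label{eq:taylor}
v(x+z)=\sum_{|\delta|<s}\frac{z^\delta}{\delta!}\partial^\delta v(x)+\int r_z(z')\,(1-\Delta)^{s/2}v(x+z')\,dz',\qquad \|r_z\|_{L^1}\le C|z|^s .
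\end{equation}
It holds because the Bessel kernel of order $s$ lies in the Besov space $B^s_{1,\infty}$ \cite[Chapter V]{S}. Thus the remainder of a leg gains a factor $|z|^s$, while its weight rises by at most $s$. In particular, the integrals of Lemma \ref{lem:wick} are continuous in the shifts.

Finally, an unshifted leg of first order can be absorbed into the coefficient, because
\begin{equation}\label{eq:absorb}
a\diamond\partial_bf_i=a\,\partial_bf_i-\sum_c g_{bc}\,\frac{\partial a}{\partial P^i_c}.
\end{equation}

\subsection{Quadratic invariants}

For $\varphi\in C_c^\infty(U)$, put $Q_{\alpha\beta}(\varphi)=\sum_i\int\varphi\,\partial^\alpha f_i\diamond\partial^\beta f_i\,dx$. As a quadratic form, $\C$ is at most a multiple of $(1-\Delta)^{-\mu/2}$. So in bounding the norm of a Wick polynomial we may replace $\C$ by this stationary covariance. In particular, if an operator has Fourier matrix $\widehat A$, its Wick ordered quadratic form in $F$ has squared norm at most
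\begin{equation}\label{eq:HS}
C\sum_{\xi,\xi'\in\mathbb Z^m}|\widehat A(\xi,\xi')|^2\jp\xi^{-\mu}\jp{\xi'}^{-\mu}.
\end{equation}
This defines $Q_{\alpha\beta}(\varphi)$ in $L^2$ whenever $|\alpha|+|\beta|<\mu-m/2$.

\begin{lemma}\label{lem:quad}
If $|\alpha|,|\beta|\ge1$ and $|\alpha|+|\beta|<\mu-m/2$, then $Q_{\alpha\beta}(\varphi)\in\cI$.
\end{lemma}

\begin{proof}
For a unit vector $e\in\R^m$ and an integer $s\ge1$, let $J_{s,e}(\varphi)$ be the Wick ordered form of $\int\varphi\,|\partial_e^sF|^2$. Integration by parts writes $Q_{\alpha\beta}(\varphi)$ as a sum of such terms with $2s\le|\alpha|+|\beta|$. Indeed, its symmetrised symbol is a polynomial in $\xi+\xi'$ and $\xi-\xi'$, even in the latter. It is therefore a combination of the $(e\cdot\xi)^s(e\cdot\xi')^s$, with coefficients polynomial in $\xi+\xi'$. Setting $\xi=0$ shows that $s=0$ does not occur.

Clearly $J_{1,e}(\varphi)\in\cI$. Assume that all the $J_{s',e}(\varphi)$ with $s'\le s$ are intrinsic, and that
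\begin{equation}\label{eq:range}
2s+2<\mu-m/2,\qquad\text{that is,}\qquad 4s-4H-m<0 .
\end{equation}
Given $e_0$, choose a unit vector $\zeta_0\perp e_0$ and a small ball $B$ around $\zeta_0$. On the cone over $B$, choose a smooth unit field $e=e(\zeta)\perp\zeta$, homogeneous of degree zero, with $e(\zeta_0)=e_0$. Let $\varphi'\in C_c^\infty(U)$ equal $1$ near the support of $\varphi$, and put
\[
\Sigma_\lambda=\lambda^{\mu-m}\sum_{\zeta\in\mathbb Z^m\cap\lambda B}J_{s,e}\big(\varphi\,\mathrm e^{i\zeta\cdot x}\big)\,J_{1,e}\big(\varphi'\mathrm e^{-i\zeta\cdot x}\big).
\]
This is intrinsic. Apart from its mean, it has components only in the fourth and second Wiener chaoses. We find their limits as $\lambda\to\infty$.

For the fourth chaos, use the stationary covariance and expand $\varphi,\varphi'$ in Fourier series. Consider modes $\omega,\omega'$. If $\xi+\xi'=\zeta+\omega$, then $|e\cdot\xi|$ and $|e\cdot\xi'|$ are at most $\min(|\xi|,|\xi'|)+|\omega|$, since $e\perp\zeta$. The kernel of the first factor therefore has squared norm at most
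\[
C\jp\omega^{4s}\sum_{\xi+\xi'=\zeta+\omega}\min(\jp\xi,\jp{\xi'})^{4s}\jp\xi^{-\mu}\jp{\xi'}^{-\mu}\le C\jp\omega^{C}\lambda^{4s+m-2\mu},
\]
where we used $\mu<4s+m<2\mu$. The second factor obeys the same bound with $s=1$. For different $\zeta$, the tensor products of the two kernels are orthogonal. Summing over $\zeta$, and then over the rapidly decreasing Fourier coefficients, we find that the fourth chaos component has squared norm at most
\[
C\lambda^{2\mu-2m}\,\lambda^m\,\lambda^{4s+m-2\mu}\,\lambda^{4+m-2\mu}=C\lambda^{4s-4H-m}.
\]
This tends to zero by \eqref{eq:range}.

Since $\partial_e$ commutes with $\mathrm e^{\pm i\zeta\cdot x}$, the second chaos component is four times the Wick ordered quadratic form of
\[
A_\lambda=(-1)^{s+1}\lambda^{\mu-m}\sum_\zeta\partial_e^s\,\varphi\,\partial_e^s\big(\mathrm e^{i\zeta\cdot x}\,\C\,\mathrm e^{-i\zeta\cdot x}\big)\partial_e\,\varphi'\,\partial_e .
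\]
The Fourier matrix of $\C$ is $O(\jp{\xi-\xi'}^{-n}\jp\xi^{-\mu})$ for every $n$. Hence
\[
|\widehat A_\lambda(\xi,\xi')|\le C_n\jp{\xi-\xi'}^{-n}\lambda^{\mu-m}\sum_\zeta\frac{\min(\jp\xi,\jp{\xi-\zeta})^{2s+2}}{\jp{\xi-\zeta}^{\mu}}\le C_n\jp{\xi-\xi'}^{-n}\jp\xi^{2s+2}.
\]
The last step is immediate for the terms with $|\xi-\zeta|\ge\lambda/4$. For the others, use $|\xi|\asymp\lambda$ and $2s+2>\mu-m$. By \eqref{eq:range}, this majorant makes \eqref{eq:HS} finite.

On a fixed smooth function, $\lambda^\mu\mathrm e^{i\zeta\cdot x}\C\,\mathrm e^{-i\zeta\cdot x}$ acts as multiplication by $c(x,\zeta/\lambda)$, up to $O(1/\lambda)$ in $C^\infty$. So the entries of $A_\lambda$ converge, as Riemann sums. By dominated convergence in \eqref{eq:HS}, the variables $\frac14(\Sigma_\lambda-\E\Sigma_\lambda)$ converge in $L^2$ to the Wick ordered form of
\[
\int_B\int\partial_e(\varphi\,\partial_e^sF)\cdot\partial_e^{s-1}\big(c(x,\zeta)\,\partial_e^2F\big)\,dx\,d\zeta .
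\]
This is $\int_BJ_{s+1,e(\zeta)}(\varphi\,c(\cdot,\zeta))\,d\zeta$, plus terms $Q_{\alpha\beta}$ with $|\alpha|,|\beta|\ge1$ and $|\alpha|+|\beta|\le2s+1$. The latter are intrinsic by the induction hypothesis. Dividing by the volume of $B$ and shrinking $B$ to $\zeta_0$, we get $J_{s+1,e_0}(\varphi\,c(\cdot,\zeta_0))\in\cI$. As $c>0$ on $U$, the induction is complete.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}

An invariant polynomial is determined by its values at the matrices $P=(\gamma^{1/2},0)^{\mathsf T}$, whose stabiliser is $O(k-m)$. The first fundamental theorem of invariant theory for this group shows that $T$ is a sum of terms
\begin{equation}\label{eq:mono}
b(x,\gamma)\prod_lF_{\alpha_l}\cdot F_{\beta_l},\qquad|\alpha_l|\ge1,\quad|\beta_l|\ge2,
\end{equation}
of weight less than $m/2$, with $b$ smooth and compactly supported. We use induction on $d=\sum_l(|\alpha_l|+|\beta_l|-2)$. The case $d=0$ is clear.

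Let $T=T'\,(F_\alpha\cdot F_\beta)$ be of the form \eqref{eq:mono}. By induction, $W[\varphi T']$ is intrinsic for every smooth $\varphi$. The bound on the weight of $T$ implies $|\alpha|+|\beta|<\mu-m/2$, so $Q_{\alpha\beta}$ is intrinsic by Lemma \ref{lem:quad}. We shall multiply these two random distributions at points a small distance apart.

For small $z\ne0$, let $\tau_z$ be the shift by $z$, and put $c_z^{\nu\alpha}(x)=(\partial_x^\nu\partial_y^\alpha\C)(x,x+z)$. Define
\begin{equation}\label{eq:Pi}
\begin{split}
\Pi(z)={}&W\big[T'\diamond\tau_z\partial^\alpha F\diamond\tau_z\partial^\beta F\big]
+\sum_{\nu,\nu'}W\Big[c_z^{\nu\alpha}c_z^{\nu'\beta}\frac{\partial^2T'}{\partial F_\nu\,\partial F_{\nu'}}\Big]\\
&+\sum_\nu W\Big[c_z^{\nu\alpha}\frac{\partial T'}{\partial F_\nu}\diamond\tau_z\partial^\beta F\Big]
+\sum_\nu W\Big[c_z^{\nu\beta}\frac{\partial T'}{\partial F_\nu}\diamond\tau_z\partial^\alpha F\Big].
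\end{split}
\end{equation}
Here $|\nu|,|\nu'|\ge1$, the extra legs are attached as in Lemma \ref{lem:wick}, and in each term the two free $\R^k$ indices are contracted.

Let $\rho$ be smooth and supported in a small punctured neighbourhood of $0$, with Fourier coefficients $\widehat\rho$. Let $\varphi'\in C_c^\infty(U)$ equal $1$ at all points $x+z$ with $x$ in the support of $T'$ and $z$ in that of $\rho$. Then
\[
\int\rho(z)\Pi(z)\,dz=\sum_\zeta\widehat\rho(\zeta)\,W[\mathrm e^{-i\zeta\cdot x}T']\,Q_{\alpha\beta}(\varphi'\mathrm e^{i\zeta\cdot x}).
\]
For smoothed legs this is (W1) with $n=2$. It passes to the limit in $L^1$ by Lemma \ref{lem:wick}, \eqref{eq:HS} and the smoothness of $\C$ off the diagonal. The right hand side is intrinsic and $\Pi$ is continuous, so $\Pi(z)\in\cI$.

We now let $z\to0$, working modulo $\cI$. The double sum in \eqref{eq:Pi} is intrinsic by induction. Consider a term in the first sum on the second line; the other sum is treated identically. Put $n=|\nu|+|\alpha|-2$, and suppose first that $n\ge1$. For small $\eta>0$, let $s=(n-2H)_++2\eta$, a non-integer less than $n$. By (K), $|c_z^{\nu\alpha}|\le C|z|^{\eta-s}$.

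Expand the shifted leg to order $s$ by \eqref{eq:taylor}. The weights of $F_\nu$ and $F_\alpha$, which have been removed, add up to at least $(n-2H)_+$. So all the resulting terms have weight less than $m/2$ if $\eta$ is small, and the remainder is $O(|z|^\eta)$ in $L^2$. The Taylor term of index $\delta$ is the Wick integral of an invariant local polynomial, after using \eqref{eq:absorb} if necessary. For this term $d$ is replaced by $d-n+|\delta|<d$, so it is intrinsic.

There remain the first term of \eqref{eq:Pi} and the terms with $n=0$. The latter occur only if $|\alpha|=|\nu|=1$, and then $c_z^{\nu\alpha}\to g_{\nu\alpha}$ uniformly. By \eqref{eq:absorb}, the sum of all these terms converges in $L^2$ to $W[T]$. Hence $W[T]\in\cI$.

\subsection{Proof of Theorem \ref{thm:weyl}}

Write $D_z(x)=\partial F(x+z)-\partial F(x)$. Theorem \ref{thm:all} implies that invariant functions of these increments are very nearly intrinsic.

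\begin{lemma}\label{lem:incr}
Let $T(x,P;\cdot)$ be an invariant $n$-linear form on $\R^{k\times m}$, with coefficients as for local polynomials. For every $w<m/2$, uniformly in $|z_1|,\dots,|z_n|\le\ep$,
\[
\operatorname{dist}_{L^2}\Big(\int T(x,\partial F;D_{z_1},\dots,D_{z_n})\,dx,\ \cI\Big)\le C\ep^{nH+w}.
\]
\end{lemma}

\begin{proof}
We may assume that $w>0$ and $w\notin\mathbb Z+H\mathbb Z$. Since $\|D_z(x)\|_2\le C|z|^H$, (W1) gives a sum of invariant Wick integrals, each with some number $l\le n$ of increments as legs. Their coefficients are smooth by (K), and are $O(\ep^{(n-l)H})$ together with their derivatives in $P$.

We claim the following. A Wick integral with $l$ increment legs, and with unshifted derivative legs of total weight $w_0<w$, differs by $O(\ep^{lH+w-w_0})$ from the Wick integral of a local polynomial whose weights are less than $w$.

There is nothing to prove if $l=0$. Otherwise, expand one increment by \eqref{eq:taylor} to order $s=H+w-w_0$. Its remainder has weight $w-w_0$ and size $\ep^s$. Each of the other increments is itself a remainder of order $H+\eta$, and so has weight $\eta$ and size $O(\ep^H)$. For small $\eta$, Lemma \ref{lem:wick} gives the required bound for this part. A Taylor term, with $1\le|\delta|<s$, carries a factor $O(\ep^{|\delta|})$, lowers $l$ by one, and raises $w_0$ to $w_0+|\delta|-H<w$. Induction on $l$ proves the claim.

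These expansions preserve invariance. The lemma now follows from the claim, with $w_0=0$, and Theorem \ref{thm:all}.
\end{proof}

To prove Theorem \ref{thm:weyl}, we may assume that $\phi$ is supported in $U$. Let $\rho\ge0$ be an even mollifier supported in the unit ball, and let $F_\ep=\rho_\ep*F$. We compare the two metrics
\[
\gamma_0=\partial F_\ep\cdot\partial F_\ep,\qquad\gamma_1=\rho_\ep*\gamma .
\]
By Theorem \ref{thm:exist}(a), $\L_j(\gamma_0;\phi)\to\L_j(F;\phi)$ in probability on $\Omega_0$, while $\L_j(\gamma_1;\phi)$ is intrinsic. As in \cite{CET,CDS}, the difference $u=\gamma_1-\gamma_0$ is quadratic in the increments:
\begin{equation}\label{eq:comm}
u(x)=\frac12\iint\rho_\ep(x-y)\rho_\ep(x-y')\,\big(\partial F(y)-\partial F(y')\big)\cdot\big(\partial F(y)-\partial F(y')\big)\,dy\,dy' .
\end{equation}

Say that a random field has \emph{type} $(d,n)$ if it is a finite sum of terms
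\[
\ep^{-d}\int T(x,\partial F;D_{z_1},\dots,D_{z_{n'}})\,\pi_\ep(dz),\qquad n'\ge n .
\]
Here $T$ is smooth, invariant, multilinear in the increments and independent of $\ep$, and the $\pi_\ep$ are measures on $\{|z_i|\le\ep\}$ of bounded total variation. Types add under multiplication.

Put $\gamma_t=\gamma_0+tu$. The fields $\partial F_\ep-\partial F$ and $\ep\,\partial^2F_\ep$ are linear in the increments. Using this, differentiating \eqref{eq:comm} under the integral, and recalling that $L\gamma_0=\partial^2F_\ep\cdot\partial^2F_\ep$, we obtain the types
\[
u:\ (0,2),\qquad\gamma_t-\gamma:\ (0,1),\qquad\partial\gamma_t:\ (1,1),\qquad L\gamma_t:\ (2,2).
\]
By \eqref{eq:curv} and \eqref{eq:var}, on $\Omega_R$ and for small $\ep$, the difference $\L_j(\gamma_1;\phi)-\L_j(\gamma_0;\phi)$ is the integral over $t$ and $x$ of a sum of terms of the schematic form
\[
b(x,\gamma_t)\,u\,(\partial\gamma_t)^i(L\gamma_t)^l,\qquad i+2l\le q-1,
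\]
with $b$ smooth.

Replace $b(x,\gamma_t)$ by its Taylor polynomial about $\gamma(x)$, of a large fixed degree, and multiply by $\chi_R(\gamma)$. The increments are a.s.\ $O(\ep^{H/2})$, uniformly in $x$, so the resulting error tends to zero a.s.\ on $\Omega_R$. What remains is a sum of fields of types $(d,d+2)$, with $d\le q-1$ and compactly supported coefficients. By Lemma \ref{lem:incr}, the distance of its integral from $\cI$ is at most
\[
C\ep^{-(q-1)+(q+1)H+w}=C\ep^{\sigma-(m/2-w)} .
\]
Since $\sigma>0$, this tends to zero when $w$ is close to $m/2$. The event $\Omega_R$ is intrinsic, so $1_{\Omega_R}\L_j(F;\phi)$ is a limit in probability of intrinsic variables. Letting $R\to\infty$ completes the proof.

\section{Means of the $\L_j(h^k;\phi)$, and their convergence}\label{sec:mean}

We end by returning to the questions of \cite{KTA}. Put
\[
c_{k,j}=\Big(\frac2k\Big)^{j/2}\frac{\Gamma((k+1)/2)}{\Gamma((k+1-j)/2)} .
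\]

\begin{theorem}
Under the conditions of Theorem \ref{thm:exist}(a), there is a $k_0=k_0(m,H)$ such that, for $k\ge k_0$, the convergence holds in $L^2$ and
\[
\E\{\L_j(h^k;\phi)\}=c_{k,j}\,\L_j(g;\phi).
\]
Furthermore, $\L_j(h^k;\phi)\to\L_j(g;\phi)$ almost surely and in $L^2$ as $k\to\infty$.
\end{theorem}

For convex bodies, mean value formulae of this kind go back to Tsirelson \cite{Ts}. In \cite[Theorem 5.2]{KTA} the constant is given as $1$, which needs correcting when $j\ge1$. For example, the mean length of $h^k(M)$ for a curve $M$ is $c_{k,1}<1$ times the length of $M$. The proof there applies the Gaussian kinematic formula to a process of non-constant variance. The limit theorems of \cite{KTA} are unaffected, and $c_{k,j}\to1$.

\begin{proof}
The constant in Lemma \ref{lem:X} involves the coefficients only through the $L^2(\P)$ norms of finitely many of their derivatives in $P$. Uniformly in $R$, these derivatives are bounded by a multiple of a power of $\Phi$, with exponent depending only on $m$. For small $\ep$, the metric of $G_t$ at a point is a Wishart matrix with uniformly non-degenerate covariance. So for large $k$ the lemma holds uniformly in $R$, and $\L_j^\ep(\phi)\in L^2$.

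For large $k$ we also have $\P(\Omega_0)=1$, and a.s.\ all the $G_t$, $0\le t\le1$, are immersions. Fatou's lemma then gives the bound of Lemma \ref{lem:X} for the right hand side of \eqref{eq:diff}. This proves the $L^2$ convergence.

For a smooth immersion $G$ and any torsion free connection $\nabla$, the density in \eqref{eq:LK} can be written as
\begin{equation}\label{eq:dens}
(2\pi)^{-p/2}\binom mp\,\E_{\mathsf n}\frac{[(\mathsf n\cdot\nabla^2G)^p\gamma^j]}{\sqrt{\det\gamma}},
\end{equation}
where $\mathsf n$ is a standard Gaussian vector in the normal space. Take $G=S_\ep F$, and let $\nabla$ be the connection of the metric $g_\ep$ induced by $S_\ep f$. Use coordinates in which $g_\ep=I$ at the point considered.

There, $\nabla^2G$ and $\partial G$ are independent, and $\E\{(\nabla^2S_\ep f)^2\}$ is the curvature tensor of $g_\ep$ \cite[Section 12.2]{AT}. So $\mathsf n\cdot\nabla^2G$ is independent of $\gamma$, and is distributed as $\nabla^2S_\ep f$ times an independent variable $r_{k-m}$, where $r_n$ denotes a chi variable with $n$ degrees of freedom. By $O(m)$ invariance and the Bartlett decomposition of $\gamma$,
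\[
\E\Big\{\frac{\gamma^j}{\sqrt{\det\gamma}}\Big\}=I^j\prod_{i=0}^{j-1}\E\{r_{k-i}\}\prod_{i=j}^{m-1}\E\{r_{k-i}^{-1}\}.
\]
The first product equals $k^{j/2}c_{k,j}$, and the second equals $1/\E\{r_{k-m}^p\}$. Hence $\E\{\L_j^\ep(\phi)\}=c_{k,j}\L_j(g_\ep;\phi)$. By (K), $g_\ep\to g$ in $C^\infty$, and the formula for the mean follows.

Finally, let $G$ be any smooth immersion into $\R^k$, and let $O$ consist of the first $k_0$ rows of a Haar distributed orthogonal matrix. Apply \eqref{eq:dens} to $OG$, with the connection induced by $G$. The law of the metric of $OG$ at a point is $O(m)$ invariant. Given this metric, $O^{\mathsf T}\mathsf n$ is a rotation invariant normal vector of $G$, with length distributed as $r_{k_0-m}$. Therefore the mean of $\L_j(OG;\phi)$ is $\L_j(G;\phi)$ times a constant that depends only on $m,j,k_0$ and $k$. The constant is identified by applying the previous paragraph to a smooth process that induces the round metric on the sphere.

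Let $\mathcal F_k$ be the $\sigma$-field of events that are invariant under the action of $O(k)$ on the first $k$ terms of $(f_1,f_2,\dots)$. Taking $G=S_\ep F$ and letting $\ep\to0$, we obtain
\[
c_{k,j}^{-1}\,\L_j(h^k;\phi)=\E\big\{c_{k_0,j}^{-1}\,\L_j(h^{k_0};\phi)\,\big|\,\mathcal F_k\big\}.
\]
The $\mathcal F_k$ decrease, and their intersection is trivial by the Hewitt-Savage law. The reverse martingale theorem completes the proof.
\end{proof}

\end{document}
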